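\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\def\d{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{The Sample Complexity of Model-free Continuous Time Optimal Stopping: An Increment Resampling Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

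\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many trajectories are needed to learn to stop an unknown diffusion in $\R^d$. The coefficients are Lipschitz in space and measurable in time, the volatility may degenerate, and the initial law need not have a density. From $n$ trajectories observed on a grid with $K$ steps, the minimax regret is of order $n^{-1/(d+1)}+K^{-1/2}$ when $d\geq2$. It is of order $n^{-1/2}$ when $d=1$ and $K\geq n$. A continuous time stopping rule can therefore be learned faster than a single Lipschitz regression function, whose rate is $n^{-1/(d+2)}$. The rate is attained by dynamic programming for a Markov chain that borrows its increments from nearby trajectories. The algorithm uses no knowledge of the model constants, adapts to the intrinsic dimension, and returns a non-randomized stopping time together with a confidence band for the stopping gap. The proof rests on a collision estimate for two copies of the chain and on a maximal inequality for the mass surrounding a diffusion path. Neither requires ellipticity.
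\end{abstract}

\section{Introduction}

In an optimal stopping problem, one watches a random state and decides when to collect a reward. For a diffusion with known coefficients, the solution is described by an obstacle problem (see Peskir and Shiryaev \cite{PS}). In model-free reinforcement learning (RL), the coefficients are unknown and the rule must be built from observed trajectories. A basic question is how many trajectories are needed, and how often each must be observed.

Continuous time RL for stopping has mainly been developed through randomization. Dong \cite{Dong}, Dai et al.\ \cite{Dai} and Dianetti et al.\ \cite{DFX} use entropy regularization. Bo, Huang and Wang \cite{BHW}, whose formulation is our starting point, allow arbitrary Lipschitz and possibly degenerate dynamics. They learn the \emph{stopping gap}, the difference between payoff and value, use it to improve an intensity capped at $M$, and convert the result into a stopping time of the Brownian filtration. Their convergence theorem assumes that the gap is learned accurately enough, and its error bound contains a factor $e^{MT}$, while the cap contributes $O(M^{-1/2})$. It does not bound the number of trajectories. Policy iteration with an increasing cap has since been studied in \cite{ICPI}.

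Statistical rates are known in more structured settings. Egloff \cite{Egloff} and Belomestny \cite{Bel} treat finitely many exercise dates under complexity assumptions on an approximating class. Christensen et al.\ \cite{CDS} find the minimax regret for repeatedly stopping a scalar ergodic diffusion with unit volatility. Mou \cite{Mou1,Mou2} shows that ellipticity keeps value estimation stable as the time step vanishes. For Lipschitz models in discrete time, Shah and Xie \cite{SX} analyze nearest neighbor $Q$-learning and show that about $\varepsilon^{-(d+2)}$ samples are necessary, as in nonparametric regression (Stone \cite{Stone}). A degenerate diffusion need not smooth anything, and it offers a continuum of exercise dates, so one might expect it to be at least as hard.

The present paper shows that the correct number of trajectories is $\varepsilon^{-(d+1)}$, up to logarithms. Heuristically, the reason is as follows. Let a walker move by copying, at each date, the increment of a randomly chosen training path within distance $\rho$. This produces a bias of order $\rho$. About $n\rho^d$ paths are available, which suggests a variance of order $1/(n\rho^d)$. However, variance accumulates only while two independent walkers can draw the same path, and it accumulates in proportion to the noise. The same noise drives the walkers apart. The quadratic variation they can spend within distance $\rho$ of each other is $O(\rho)$, however degenerate the volatility is. Balancing $\rho^2$ with $\rho/(n\rho^d)$ gives $\rho=n^{-1/(d+1)}$.

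Our contributions are threefold. First, we establish this minimax rate in every dimension, and for $d\geq2$ also the sharp dependence on the observation frequency (Theorem~\ref{thm:main}). The lower bounds apply to all learning rules, including randomized and intensity-based ones.

Second, we give an algorithm that attains the rate. It returns a hitting rule and a confidence band for the stopping gap, valid at all dates and states simultaneously (Theorems~\ref{thm:gap} and~\ref{thm:upper}). If the terminal state lies in a set of dimension $d_0<d$, the exponent improves to $1/(d_0+1)$, without knowledge of $d_0$.

Third, we need no coverage assumption. A stopping rule can fail at any moment when the new trajectory is far from the data. Proposition~\ref{prop:max} bounds the probability that this ever happens by nearly the covering bound for a single date, uniformly in the number of dates.

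Several ingredients come from earlier work. Dynamic programming with local averages is due to Ormoneit and Sen \cite{OS}, and Jong and Stone \cite{JS} proposed reusing displacements rather than successor states. Local choices of the number of neighbors appear in Kpotufe \cite{Kp}. We control the bias by Krylov's shaking of coefficients \cite{Krylov}, and use correctors as in the perturbed test function method \cite{Evans}. Bounding a variance by collisions of two walks is classical for random environments \cite{FF,RS}. Cheikhi and Russo \cite{CR} relate the advantage of temporal difference learning on finite chains to the crossing of trajectories.

Section~\ref{sec:problem} formulates the problem and states the main theorem. Section~\ref{sec:resample} constructs the resampled chain, and Section~\ref{sec:gap} uses it to estimate the stopping gap. Section~\ref{sec:stop} gives the algorithm and its regret, and Section~\ref{sec:lower} the lower bounds. All proofs are in Section~\ref{sec:proofs}.

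\medskip\noindent{\bf Notations.}
\begin{center}
\begin{tabular}{ll}
$|\cdot|$, $\jp{x}$ & Euclidean (Frobenius) norm, and $\jp{x}:=1+|x|$\\
$B(x,\rho)$ & Closed ball with center $x$ and radius $\rho$\\
$\|Y\|_q$ & $(\E|Y|^q)^{1/q}$\\
$C,c$ & Positive constants depending only on $(d,m,T,L)$, varying between lines\\
$n$ large & $n$ exceeds a threshold depending only on $(d,m,T,L)$
\end{tabular}
\end{center}

\section{Problem Formulation}\label{sec:problem}

Fix $d,m\in\mathbb N$, $T>0$ and $L\geq1$. Let $W$ be an $m$-dimensional Brownian motion, independent of an $\R^d$-valued random variable $\eta$. The state and the cumulative reward are
\begin{align}\label{eq:sde}
\d X_t=b(t,X_t)\d t+\sigma(t,X_t)\d W_t,\quad X_0=\eta,\qquad
\Phi_t:=\int_0^tf(s,X_s)\d s+g(t,X_t).
\end{align}
Set $V:=\sup_\tau\E[\Phi_\tau]$, where $\tau\leq T$ ranges over stopping times of the usual filtration of $(\eta,W)$. We write $X^{t,x}$ for the state started from $(t,x)$ and $V(t,x)$ for the corresponding value. The optimal stopping gap is $\Delta(t,x):=g(t,x)-V(t,x)\leq0$.

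\begin{ass}\label{ass}
\begin{itemize}
\item[{\rm(A1)}] The functions $b,\sigma$ are Borel, $|b(t,0)|+|\sigma(t,0)|\leq L$, and
$|b(t,x)-b(t,y)|+|\sigma(t,x)-\sigma(t,y)|\leq L|x-y|$.
\item[{\rm(A2)}] The functions $f,g$ are $L$-Lipschitz in $(t,x)$, and $|f(0,0)|,|g(0,0)|\leq L$.
\item[{\rm(A3)}] $\|\eta\|_4\leq L$.
\end{itemize}
\end{ass}

Let $\mathfrak M$ be the class of all such models. This is the setting of \cite{BHW} with two additions: $f$ is Lipschitz rather than continuous, and $\eta$ has four moments rather than two. It contains the American put and the change-point problem studied there, once their coefficients and rewards are extended outside the natural state space.

The agent does not know the model. She observes $(X^i_{t_k},f(t_k,X^i_{t_k}),g(t_k,X^i_{t_k}))$ for $n$ independent copies $X^1,\dots,X^n$ of the state, at dates $0=t_0<\dots<t_K=T$. A \emph{learning rule} assigns to these data, and possibly to an independent random seed, a stopping time of the right-continuous canonical filtration on $C([0,T];\R^d)$, in a jointly measurable way. Applying it to a fresh trajectory $X$ gives a time $\hat\tau\leq T$. For the uniform grid $t_k=kT/K$, the minimax regret is
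\begin{align*}
\mathfrak R(n,K):=\inf_{\text{learning rules}}\ \sup_{\mathfrak M}\ \big(V-\E[\Phi_{\hat\tau}]\big),
\end{align*}
where the expectation includes the data.

\begin{theorem}[Minimax Regret]\label{thm:main}
Let $n\geq1$, $K\geq2$ and $\varepsilon:=\max\{n^{-1/(d+1)},K^{-1/2}\}$. Then
\begin{align*}
\mathfrak R(n,K)\leq C\varepsilon\log^6(2/\varepsilon).
\end{align*}
Conversely, $\mathfrak R(n,K)\geq c\varepsilon$ if $d\geq2$, and $\mathfrak R(n,K)\geq cn^{-1/2}$ if $d=1$.
\end{theorem}

We have not optimized the logarithmic factor. For $d=1$, we do not claim that $K\geq n$ is necessary for the rate $n^{-1/2}$.

\section{Resampled Stopping Formulation}\label{sec:resample}

In Sections~\ref{sec:resample}--\ref{sec:stop} we assume that $n$ is large, that $\log n\leq K\leq n$, and that $\delta_k:=t_{k+1}-t_k\leq2T/K$. The general case will follow by discarding data. Put
\begin{align*}
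\ell:=\log n,\qquad A:=\ell^8,\qquad h:=K^{-1/2},\qquad \G:=h^3A^{-1}\mathbb Z^d,\qquad \G_0:=\G\cap B(0,2/h).
\end{align*}
Let $[x]$ be a nearest point of $\G$ to $x$, with a fixed rule for ties. We call $(k,x)\in\{0,\dots,K\}\times\G$ \emph{terminal} if $k=K$ or $x\notin\G_0$. Write $X_k^i:=X^i_{t_k}$, $\zeta^i_k:=X^i_{k+1}-X^i_k$, $f_k:=f(t_k,\cdot)$ and $g_k:=g(t_k,\cdot)$.

For $x\in\G_0$, define a radius and a set of neighbors by
\begin{align}\label{eq:nbr}
\hat\varrho_k(x)&:=\min\big\{\rho>0;\ \rho\cdot\#\{i;\ X^i_k\in B(x,\rho)\}\geq A\jp{x}\big\},\nonumber\\
\Nb_k(x)&:=\big\{i;\ X_k^i\in B(x,\hat\varrho_k(x))\big\}.
\end{align}
Thus we ask for about $1/\rho$ neighbors within distance $\rho$, whereas regression would need $1/\rho^2$. Let $\hat f_k(x)$ and $\hat g_k(x)$ be the averages of the observed values $f_k(X_k^i)$ and $g_k(X^i_k)$ over $i\in\Nb_k(x)$. On $\G\setminus\G_0$, set $\hat\varrho_k=\hat f_k=\hat g_k=0$. At nonterminal $(k,x)$, the \emph{resampling operator} is
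\begin{align}\label{eq:Phat}
\hat P_k\phi(x):=\frac1{\#\Nb_k(x)}\sum_{i\in\Nb_k(x)}\phi\big([x+\zeta_k^i]\big).
\end{align}

Let $p_k$ be the law of $X_{t_k}$. The population counterpart of $\hat\varrho_k$ is
\begin{align*}
\varrho_k(x):=\min\big\{\rho>0;\ \rho\cdot np_k(B(x,\rho))\geq2A\jp{x}\big\},\qquad x\in\R^d.
\end{align*}
To account for the time step and the spatial truncation, set
\begin{align}\label{eq:r}
r^0(x):=h\jp{x}+(|x|-1/h)^+,\qquad r_k:=\varrho_k+r^0,\qquad\hat r_k:=\hat\varrho_k+r^0.
\end{align}
Note that $r^0(x)\geq\jp{x}/3$ on $\G\setminus\G_0$.

\begin{lemma}[Sampling Radius]\label{lem:radius}
Each $r_k$ is $C$-Lipschitz, and $h\jp{x}\leq r_k(x)\leq C\jp{x}$. Let
$\Ev_k:=\{\varrho_k/4\leq\hat\varrho_k\leq\varrho_k\text{ on }\G_0\}$ and $\Ev:=\bigcap_k\Ev_k$. Then $\Pb(\Ev)\geq1-1/(2n)$. On $\Ev_k$, for $x\in\G_0$ and $i\in\Nb_k(x)$,
\begin{align}\label{eq:good1}
|X^i_k-x|\leq r_k(x),\qquad\jp{X_k^i}\leq C\jp{x},\qquad\#\Nb_k(x)\geq\frac{A\jp{x}}{r_k(x)}\geq2,
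\end{align}
and, on all of $\G$,
\begin{align}\label{eq:good2}
cr_k\leq\hat r_k\leq r_k,\qquad|\hat f_k-f_k|+|\hat g_k-g_k|\leq Cr_k.
\end{align}
\end{lemma}

The estimation error at a state will be governed by the largest radius that a trajectory from that state encounters:
\begin{align*}
R_k(x):=\E\Big[\max_{k\leq j\leq K}r_j\big(X^{t_k,x}_{t_j}\big)\Big].
\end{align*}
To describe the bias, let $\zeta_k(y):=X^{t_k,y}_{t_{k+1}}-y$ and
\begin{align*}
P_k^y\phi(x):=\E[\phi(x+\zeta_k(y))],\quad
P_k^+\phi(x):=\max_{y\in B(x,r_k(x))}P_k^y\phi(x),\quad
P_k^-\phi(x):=\min_{y\in B(x,r_k(x))}P_k^y\phi(x).
\end{align*}
Starting from $V_K=V_K^\pm=g_K$ and $S_K^\pm=r_K$, define the deterministic functions
\begin{align}\label{eq:shaken}
V_k(x)&:=\max\{g_k(x),\delta_kf_k(x)+P_k^xV_{k+1}(x)\},\nonumber\\
V_k^\pm&:=\max\{g_k,\delta_kf_k+P_k^\pm V^\pm_{k+1}\},\qquad
S_k^\pm:=\max\{r_k,P_k^\pm S^\pm_{k+1}\}.
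\end{align}
Here $V_k$ is the value of the time-discretized problem, whose gap we denote by $\Delta_k:=g_k-V_k$.

\begin{lemma}[Shaken Values]\label{lem:shake}
The functions $R_k,V_k,V_k^\pm,S_k^\pm$ are $C$-Lipschitz and bounded in absolute value by $C\jp{x}$. Moreover,
\begin{align*}
|V(t_k,x)-V_k(x)|\leq Ch\jp{x},\quad|V_k^\pm-V_k|\leq CR_k,\quad r_k\leq S_k^\pm\leq CR_k,\quad R_k\leq C\ell S_k^-.
\end{align*}
\end{lemma}

It remains to bound the radii along a trajectory. A union bound over dates would lose a power of $n$. The following inequality avoids this loss.

\begin{prop}[Maximal Inequality for the Local Mass]\label{prop:max}
Let $\alpha\in(0,1)$ and $\rho,\mu>0$, and let $F$ be a union of $N$ balls of radius $\rho$. Then
\begin{align*}
\Pb\Big(\min_{0\leq k\leq K}p_k\big(B(X_{t_k},\rho)\big)\leq\mu,\ X_T\in F\Big)\leq C_\alpha(\mu N)^\alpha.
\end{align*}
This holds for every grid and every initial law, with $C_\alpha$ depending only on $(\alpha,d,m,T,L)$.
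\end{prop}

For $d_0\in[1,d]$ and $L_0\geq1$, consider the following condition.
\begin{itemize}
\item[(D)] For all $M\geq1$ and $0<\rho\leq M$, the set $\operatorname{supp}p_K\cap B(0,M)$ can be covered by at most $L_0(M/\rho)^{d_0}$ balls of radius $\rho$.
\end{itemize}
Every model satisfies (D) with $d_0=d$ and $L_0=3^d$.

\begin{corollary}\label{cor:radius}
Under {\rm(D)}, we have $\E[\max_kr_k(X_{t_k})]\leq CL_0(A/n)^{1/(d_0+1)}+Ch$.
\end{corollary}

\section{Learning the Stopping Gap}\label{sec:gap}

We solve two stopping problems for the resampled chain. The first estimates the value, and the second estimates the error of the first. At terminal pairs, put $\hat V_k=\hat g_k$ and $\hat S_k=\hat r_k$. Elsewhere, put
\begin{align}\label{eq:DP}
\hat V_k:=\max\{\hat g_k,\delta_k\hat f_k+\hat P_k\hat V_{k+1}\},\qquad
\hat S_k:=\max\{\hat r_k,\hat P_k\hat S_{k+1}\}.
\end{align}
The learned gap is $\hat\Delta_k:=\hat g_k-\hat V_k$.

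Given the data, the \emph{walker} $\hat X$ is the Markov chain with transitions \eqref{eq:Phat}. At step $j$ it draws $I_j$ uniformly from $\Nb_j(\hat X_j)$ and moves to $[\hat X_j+\zeta_j^{I_j}]$. We write $\hat\E_{k,x}$ for its expectation when $\hat X_k=x$, with the data held fixed. For $\rho\in(0,\infty]$, let
\begin{align*}
\theta_\rho:=\min\{j\geq k;\ (j,\hat X_j)\text{ is terminal or }S_j^+(\hat X_j)>\rho\}.
\end{align*}
For a sequence of Lipschitz functions $\phi=(\phi_j)$, define the one-step sampling error at nonterminal pairs by
\begin{align*}
e_j^\phi:=\hat P_j\phi_{j+1}-\bar P_j\phi_{j+1},\qquad\text{where}\quad
\bar P_j\phi_{j+1}(x):=\frac1{\#\Nb_j(x)}\sum_{i\in\Nb_j(x)}P_j^{X^i_j}\phi_{j+1}(x).
\end{align*}
On $\Ev$, \eqref{eq:good1} gives $P_j^-\leq\bar P_j\leq P_j^+$. The next estimate is the source of the exponent $1/(d+1)$.

\begin{prop}[Accumulated Sampling Error]\label{prop:fluct}
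Let the $\phi_j$ be deterministic and $1$-Lipschitz, let $(k,x)$ be nonterminal, and let $h\leq\rho<\infty$. With $q:=2\lceil\ell\rceil$,
\begin{align*}
\bigg\|\1_{\Ev}\,\hat\E_{k,x}\bigg[\sum_{j=k}^{\theta_\rho-1}e_j^\phi(\hat X_j)\bigg]\bigg\|_q\leq\frac{C\ell\rho}{\sqrt A}.
\end{align*}
\end{prop}

We remove the localization by induction over the dyadic levels of $S^+$.

\begin{lemma}[Correctors]\label{lem:corr}
Let $u_k^\phi(x):=\hat\E_{k,x}[\sum_{j=k}^{\theta_\infty-1}e_j^\phi(\hat X_j)]$, which is zero at terminal pairs. There is an event $\Ev^*\subset\Ev$, determined by the data, with $\Pb(\Ev^*)\geq1-1/n$, on which
\begin{align*}
|u_k^\phi(x)|\leq C\ell^{-2}S_k^+(x)\qquad\text{for all }k,\ x\in\G\text{ and }\phi\in\{V^+,V^-,S^+,S^-\}.
\end{align*}
\end{lemma}

\begin{theorem}[Confidence Band for the Stopping Gap]\label{thm:gap}
On $\Ev^*$, simultaneously for all $0\leq k\leq K$ and $x\in\R^d$,
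\begin{align*}
\big|\hat\Delta_k([x])-\Delta(t_k,x)\big|+\big|\hat\Delta_k([x])-\Delta_k(x)\big|\leq\ell^2\hat S_k([x])\leq C\ell^2R_k(x).
\end{align*}
\end{theorem}

\section{Learning a Near-Optimal Stopping Time}\label{sec:stop}

A small error in the gap can erase a stopping region, so we do not wait for $\hat\Delta$ to vanish. We stop as soon as the confidence band contains zero.

\begin{algo}[Increment Resampling for Optimal Stopping]\label{alg}\leavevmode
\begin{enumerate}
\item For each $k$ and $x\in\G_0$, compute the neighbors \eqref{eq:nbr}, the averages $\hat f_k,\hat g_k$, and the radius $\hat r_k$ in \eqref{eq:r}.
\item Compute $\hat V_k$ and $\hat S_k$ backward in $k$ from \eqref{eq:DP}.
\item On the new trajectory, stop at $\hat\tau:=t_{\hat\kappa}$, where
\begin{align*}
\hat\kappa:=\min\big\{k;\ \hat\Delta_k([X_{t_k}])+\ell^2\hat S_k([X_{t_k}])\geq0\big\}.
\end{align*}
\end{enumerate}
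\end{algo}

Since $\hat\Delta_K=0$, we have $\hat\kappa\leq K$. Given the data, $\hat\tau$ is a non-randomized stopping time of the Brownian filtration.

\begin{theorem}[Regret of Increment Resampling]\label{thm:upper}
For every model in $\mathfrak M$, Algorithm~\ref{alg} satisfies
\begin{align*}
V-\E[\Phi_{\hat\tau}]\leq C\ell^2\,\E\Big[\max_kr_k(X_{t_k})\Big].
\end{align*}
In particular, under {\rm(D)} its regret is at most $CL_0\ell^6n^{-1/(d_0+1)}+C\ell^2K^{-1/2}$.
\end{theorem}

\begin{remark}
The algorithm uses none of $L$, $L_0$ and $d_0$. Since $\#\G_0\leq(5AK^2)^d$, it needs $O(A^dK^{2d+1}n\log n)$ arithmetic operations. For $K\asymp n^{2/(d+1)}$, this is $O(n^5)$ in every fixed dimension.
\end{remark}

\section{Lower Bounds}\label{sec:lower}

\begin{prop}[Number of Trajectories]\label{prop:lown}
Every learning rule has regret at least $cn^{-1/(d+1)}$ for some model in $\mathfrak M$. This remains true if the training paths are observed continuously and $\sigma,f,g$ and the law of $\eta$ are known.
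\end{prop}

The second bound is not a restriction to finitely many exercise dates, since the new trajectory may be monitored and stopped continuously. It arises because the order in which the noise acts between two observations cannot be identified.

\begin{prop}[Observation Frequency]\label{prop:lowK}
Let $d\geq2$ and $K\geq2$. On the uniform grid, for every $n$, every learning rule has regret at least $cK^{-1/2}$ for some model in $\mathfrak M$.
\end{prop}

\section{Proofs of Results}\label{sec:proofs}

We use the standard moment and stability estimates for Lipschitz SDEs. In particular, with the centered Gaussian vector $\Gamma_k(y):=\int_{t_k}^{t_{k+1}}\sigma(t,y)\d W_t$ and $\delta_k\leq2Th^2$,
\begin{gather}
|\E\zeta_k(y)|\leq Ch^2\jp{y},\qquad\|\zeta_k(y)\|_2\leq Ch\jp{y},\qquad\|\zeta_k(y)-\Gamma_k(y)\|_2\leq Ch^2\jp{y},\label{eq:std1}\\
|\E[\zeta_k(y)-\zeta_k(y')]|\leq Ch^2|y-y'|,\qquad\|\zeta_k(y)-\zeta_k(y')\|_2\leq Ch|y-y'|.\label{eq:std2}
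\end{gather}
It\^o's formula for $(1+|x|^2)^{q/2}$ and Gronwall's lemma also give
\begin{align}\label{eq:std3}
\|\zeta_k(y)\|_q\leq Ce^{Cqh^2}\jp{y},\qquad q\geq2.
\end{align}
Finally, we use the following inequality of Pinelis \cite[Theorem 4.1]{Pin}. If $(D_a)$ is a finite sequence of martingale differences, $Q$ is the sum of their conditional variances, and $q\geq2$, then, with a universal constant,
\begin{align}\label{eq:pinelis}
\Big\|\sum_aD_a\Big\|_q\leq C\sqrt q\,\big\|Q^{1/2}\big\|_q+Cq\,\big\|\max_a|D_a|\big\|_q.
\end{align}

\begin{proof}[Proof of Lemma \ref{lem:radius}]
By Markov's inequality, there is a constant $C_0\geq1$ with $p_k(B(x,C_0\jp{x}))\geq1/2$. Since $n\geq4A$ for large $n$, we get $\varrho_k(x)\leq C_0\jp{x}$.

Let $\rho:=\varrho_k(x)$ and $\rho':=\rho+C_0|x-y|$. Then $B(y,\rho')\supset B(x,\rho)$, and
\begin{align*}
\frac{\rho'}{\jp{y}}\geq\frac{\rho+C_0|x-y|}{\jp{x}+|x-y|}\geq\frac{\rho}{\jp{x}}.
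\end{align*}
Hence $\varrho_k(y)\leq\rho'$, so $\varrho_k$ is $C_0$-Lipschitz. The assertions about $r_k$ follow.

Set $a:=A\jp{x}/\rho\geq A/C_0$. The number of training points in $B(x,\rho)$ is binomial with mean at least $2a$. For every $\rho''\in(\rho/4,\rho)$ we have $np_k(B(x,\rho/4))<2A\jp{x}/\rho''$, so the number in $B(x,\rho/4)$ has mean at most $2a$. By Chernoff's bounds, with probability at least $1-2e^{-a/4}$ the first number is at least $a$ and the second is less than $4a$. In that case $\rho/4\leq\hat\varrho_k(x)\leq\rho$. A union bound over the $(K+1)\#\G_0\leq n^C$ pairs gives $\Pb(\Ev^c)\leq1/(2n)$.

The bounds \eqref{eq:good1} and \eqref{eq:good2} on $\G_0$ now follow from the definitions and (A2). Outside $\G_0$, \eqref{eq:good2} follows from $r^0(x)\geq\jp{x}/3$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:shake}]
For $|a|\leq1$, put $y=x+ar_k(x)$ and $y'=x'+ar_k(x')$. Then $|y-y'|\leq C|x-x'|$. Expanding the square and using \eqref{eq:std2},
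\begin{align*}
\E\big|x+\zeta_k(y)-x'-\zeta_k(y')\big|^2\leq(1+Ch^2)|x-x'|^2.
\end{align*}
Thus $P_k^\pm$, and the true transition operator ($a=0$), multiply Lipschitz constants by at most $1+Ch^2$. Since $Kh^2=1$, the functions in \eqref{eq:shaken} are $C$-Lipschitz. So is $R_k$, by stability in the initial condition.

Fix $(k,x)$ and let $X=X^{t_k,x}$. Rounding a stopping time up to the grid changes its expected reward by at most $Ch\jp{x}$, by (A2) and It\^o's isometry. Replacing the running reward by its left Riemann sum costs at most
\begin{align}\label{eq:riemann}
\sum_{j\geq k}\int_{t_j}^{t_{j+1}}\E\big|f(t,X_t)-f_j(X_{t_j})\big|\d t\leq Ch\jp{x}.
\end{align}
This proves $|V(t_k,x)-V_k(x)|\leq Ch\jp{x}$.

Next, take one of the four recursions for $V^\pm,S^\pm$, and choose Borel maps $y_j(\cdot)$ attaining its extrema. They exist by continuity and compactness. The solution of that recursion is then the optimal stopping value of the Markov chain
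\begin{align*}
Y_{t_k}=x,\qquad Y_{t_{j+1}}=Y_{t_j}+\zeta_j(y_j(Y_{t_j})),
\end{align*}
which is driven by the same $W$ as $X$. On $[t_j,t_{j+1}]$, let $U$ solve the SDE from $y_j(Y_{t_j})$, and set $Y_t:=Y_{t_j}+U_t-U_{t_j}$. Then $|U_t-Y_t|\leq r_j(Y_{t_j})$.

Write $r^*(Y):=\max_{j\geq k}r_j(Y_{t_j})$, and similarly for $X$. Let $Z_t^*:=\sup_{t_k\leq s\leq t}|Y_s-X_s|$ and $\beta:=r^*(X)\wedge r^*(Y)$. Since $r_j$ is Lipschitz, the drift and volatility of $Y-X$ at time $t$ are bounded by $C(Z_t^*+\beta)$. The Burkholder--Davis--Gundy inequality in $L^1$ gives
\begin{align*}
\E Z^*_{t+s}\leq\E Z_t^*+C(s+\sqrt s)\,\E[Z^*_{t+s}+\beta].
\end{align*}
Choosing a small fixed $s$ and iterating, we obtain $\E Z_T^*\leq C\E\beta$. Since $|r^*(X)-r^*(Y)|\leq CZ_T^*$, it follows that
\begin{align*}
\E Z_T^*\leq CR_k(x),\qquad cR_k(x)\leq\E r^*(Y)\leq CR_k(x).
\end{align*}
The stopping problems for $X$ and $Y$ can be posed over the same Brownian stopping times. Hence $|V_k^\pm-V_k|\leq CR_k$ and $S_k^\pm\leq CR_k$. The growth bounds follow from those of $R_k$ and $V_k$.

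Finally, let $Y$ be the chain associated with $S^-$. Stopping when the radius first reaches $\lambda$ shows that $\lambda\Pb(r^*(Y)\geq\lambda)\leq S_k^-(x)$. Linear growth gives $\E[r^*(Y)^2]\leq C\jp{x}^2$. Splitting the tail integral at $h\jp{x}$ and $\jp{x}/h$ yields
\begin{align*}
\E r^*(Y)\leq Ch\jp{x}+S_k^-(x)\log K\leq C\ell S_k^-(x),
\end{align*}
because $S_k^-(x)\geq r_k(x)\geq h\jp{x}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:max}]
We may assume $\mu N<1$. Suppose first that $b,\sigma$ are smooth in $x$, with bounded derivatives of every positive order. The SDE then generates a flow of diffeomorphisms $\varphi_{s,t}$ (Kunita \cite[Theorem 4.6.5]{Kunita}). Let $J_{s,t}:=\det\nabla\varphi_{s,t}>0$. If $\sigma_l$ denotes the $l$-th column of $\sigma$, Liouville's formula along a trajectory reads
\begin{align*}
\d\log J_{0,t}=\Big(\operatorname{div}b-\frac12\sum_l\operatorname{tr}\big((\nabla\sigma_l)^2\big)\Big)\d t+\sum_l\operatorname{div}\sigma_l\,\d W^l_t.
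\end{align*}
By the Lipschitz bound alone, these coefficients are bounded by $C$.

\emph{Step 1: from masses to densities.} Fix $\Lambda\geq1$. Let $\xi$ be uniform on the unit ball and independent of $(\eta,W)$. Put $\tilde\eta:=\eta+\rho\xi/\Lambda$ and $\tilde X_t:=\varphi_{0,t}(\tilde\eta)$. Then $\tilde X_{t_k}$ has a Borel density $\pi_k$. Define
\begin{align*}
G_k:=\big\{|\tilde X_t-X_t|\leq\rho/2\text{ and }\Lambda^{-1}\leq J_{0,t}(\tilde\eta)\leq\Lambda\text{ for all }t\leq t_k\big\},\qquad G:=G_K.
\end{align*}
Moment estimates give $\Pb(G^c)\leq C_q\Lambda^{-q}$ for every $q\geq2$. Conditioning on $(\eta,W)$ and changing variables by $\varphi_{0,t_k}$, we find for every Borel set $E$ that
\begin{align*}
\Pb(\tilde X_{t_k}\in E,\,G_k)\leq C\Lambda^{d+1}\rho^{-d}\int_Ep_k(B(y,\rho/2))\d y.
\end{align*}
Equivalently, almost surely,
\begin{align*}
\pi_k(\tilde X_{t_k})\,\Pb(G_k\mid\tilde X_{t_k})\leq C\Lambda^{d+1}\rho^{-d}p_k\big(B(\tilde X_{t_k},\rho/2)\big).
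\end{align*}
By the Markov property,
\begin{align*}
\Pb(G_k\mid\tilde X_{t_k})=\Pb(G_k\mid\tilde X_{t_j},\,j\geq k)\geq\Pb(G\mid\tilde X_{t_j},\,j\geq k).
\end{align*}
The last expression is a reverse martingale. By Doob's inequality, it falls below $1/2$ for some $k$ with probability at most $2\Pb(G^c)$. On $G$ we also have $B(\tilde X_{t_k},\rho/2)\subset B(X_{t_k},\rho)$.

Set $\pi_*:=2C\Lambda^{d+1}\rho^{-d}\mu$, with the constant above, and $O_k:=\{\pi_k\leq\pi_*\}$. Let $F'$ be obtained from $F$ by doubling the radii. Outside a set of probability $3\Pb(G^c)$, the event in the proposition is contained in
\begin{align}\label{eq:visit}
G\cap\{\tilde X_T\in F'\}\cap\{\tilde X_{t_k}\in O_k\text{ for some }k\}.
\end{align}

\emph{Step 2: the last visit.} Consider the random sets
\begin{align*}
O_k':=\big\{y\in O_k;\ \varphi_{t_k,t_j}(y)\notin O_j\text{ for all }j>k,\ \varphi_{t_k,T}(y)\in F'\big\}.
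\end{align*}
The flow after $t_k$ is independent of $\tilde X_{t_k}$. Therefore
\begin{align*}
\E\big[\1_{\{\tilde X_{t_k}\in O_k'\}}J_{t_k,T}(\tilde X_{t_k})\big]\leq\pi_*\E\int_{O_k'}J_{t_k,T}(y)\d y=\pi_*\E\big[\operatorname{Leb}(\varphi_{t_k,T}(O_k'))\big].
\end{align*}
By injectivity and the flow property, the sets $\varphi_{t_k,T}(O'_k)$ are disjoint subsets of $F'$. The sum over $k$ is thus at most $\pi_*\operatorname{Leb}(F')\leq C\Lambda^{d+1}\mu N$.

On the event \eqref{eq:visit}, the last index $k$ with $\tilde X_{t_k}\in O_k$ satisfies $\tilde X_{t_k}\in O_k'$ and $J_{t_k,T}(\tilde X_{t_k})\geq\Lambda^{-2}$. The probability in the proposition is consequently at most
\begin{align*}
3C_q\Lambda^{-q}+C\Lambda^{d+3}\mu N.
\end{align*}
Take $\Lambda=(\mu N)^{-1/(q+d+3)}$, with $q$ so large that $q/(q+d+3)\geq\alpha$.

\emph{Step 3: Lipschitz coefficients.} Mollifying $b,\sigma$ in $x$ preserves their Lipschitz bound. The corresponding solutions $X^\epsilon$, with marginals $p_k^\epsilon$, satisfy $\gamma_\epsilon:=\Pb(\sup_t|X_t^\epsilon-X_t|>\rho/4)\to0$. Suppose that the event in the proposition holds and that $\sup_t|X_t^\epsilon-X_t|\leq\rho/4$. Then $p_k^\epsilon(B(X^\epsilon_{t_k},\rho/2))\leq\mu+\gamma_\epsilon$ for some $k$, and $X^\epsilon_T$ lies in a fixed union of at most $CN$ balls of radius $\rho/2$. Apply the smooth case and let $\epsilon\to0$.
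\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:radius}]
Since $r^0(x)\leq h\jp{x}+h|x|^2$, the contribution of $r^0$ is at most $Ch$. Put $\beta:=(A/n)^{1/(d_0+1)}$. For $u\geq1$, let $\rho:=u\beta$ and $M:=u^{1/3}$. By (A3), $\Pb(\sup_t\jp{X_t}>M)\leq Cu^{-4/3}$.

If $\sup_t\jp{X_t}\leq M$ and $\varrho_k(X_{t_k})>\rho$, then $\rho\leq C_0M$ and $p_k(B(X_{t_k},\rho))\leq\mu:=2AM/(n\rho)$. For such $\rho$, condition (D) covers $\operatorname{supp}p_K\cap B(0,M)$ by $N\leq CL_0(M/\rho)^{d_0}$ balls of radius $\rho$. Hence
\begin{align*}
\mu N\leq CL_0(M/u)^{d_0+1}\leq CL_0u^{-4/3}.
\end{align*}
Proposition~\ref{prop:max} with $\alpha=7/8$ gives $\Pb(\max_k\varrho_k(X_{t_k})>u\beta)\leq CL_0u^{-7/6}$. Integration over $u$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fluct}]
Let $\mathcal G_j$ be generated by the initial states and the Brownian motions of the training paths up to $t_j$. We generate the indices $I_j$ from auxiliary independent uniform variables, so that $\hat\E=\hat\E_{k,x}$ integrates these variables only. Let $\theta$ be the minimum of $\theta_\rho$ and the first $j\geq k$ for which $\Ev_j$ fails. Then $\theta=\theta_\rho$ on $\Ev$. For $j<\theta$, \eqref{eq:good1} is available and $r_j(\hat X_j)\leq\rho$.

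\emph{Step 1: a martingale in the data.} For $k\leq j<K$ and $1\leq i\leq n$, put
\begin{align*}
w_{j,i}:=\hat\E\big[\1_{\{j<\theta,\,I_j=i\}}\big],\qquad
F_{j,i}(z):=\hat\E\big[\1_{\{j<\theta,\,I_j=i\}}\phi_{j+1}(\hat X_j+z)\big].
\end{align*}
Both are $\mathcal G_j$-measurable, because the walker has used no data beyond $t_j$ when it selects $I_j$. The function $F_{j,i}$ is $w_{j,i}$-Lipschitz. Given $\mathcal G_j$, the increments $\zeta_j^1,\dots,\zeta_j^n$ are independent. Therefore
\begin{align*}
D_{j,i}:=F_{j,i}(\zeta^i_j)-\E[F_{j,i}(\zeta_j^i)\mid\mathcal G_j]
\end{align*}
are martingale differences in lexicographic order. The sum of their conditional variances is at most $\sum_jQ_j$, where
\begin{align*}
Q_j:=\sum_iw_{j,i}^2v_j(X_j^i),\qquad v_j(y):=\E|\zeta_j(y)|^2.
\end{align*}
On $\Ev$, the quantity in the proposition differs from $\sum_{j,i}D_{j,i}$ only through rounding to $\G$. This difference is at most $K\sqrt d\,h^3/A\leq C\rho/A$.

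The main task is to prove that, for every $j_0\geq k$,
\begin{align}\label{eq:Qbound}
\E\Big[\sum_{j\geq j_0}Q_j\,\Big|\,\mathcal G_{j_0}\Big]\leq\frac{C\rho^2}{A}.
\end{align}

\emph{Step 2: two walkers.} Let $(\hat X',I',\theta')$ be a second walker from $(k,x)$, with the same data and independent auxiliary variables. Set
\begin{gather*}
\vartheta:=\theta\wedge\theta',\qquad Z_j:=\hat X_j-\hat X_j',\\
\bar r_j:=r_j(\hat X_j)\vee r_j(\hat X_j'),\qquad H_j:=\big(1+|\hat X_j|^2+|\hat X_j'|^2\big)^{1/2}.
\end{gather*}
Then $Q_j=\hat\E[\1_{\{j<\vartheta,\,I_j=I_j'\}}v_j(X_j^{I_j})]$. By symmetry, at the cost of a factor two we may restrict this expectation to $r_j(\hat X_j')=\bar r_j$. The equality $I_j=I_j'$ forces $|Z_j|\leq2\bar r_j$, and hence $H_j\leq C\jp{\hat X_j'}$. Given such positions and $I_j$, the probability that $I_j'=I_j$ is at most $C\bar r_j/(AH_j)$, by \eqref{eq:good1}. Thus
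\begin{align*}
Q_j\leq\frac CA\sum_{s\in\{\rho,\rho/2,\rho/4,\dots\}}s\,\hat\E\bigg[\1_{\mathcal C_{j,s}}\frac{v_j(X_j^{I_j})}{H_j}\bigg],\qquad
\mathcal C_{j,s}:=\Big\{j<\vartheta,\ \frac s2<\bar r_j\leq s,\ |Z_j|\leq2s\Big\}.
\end{align*}
Given the same information, $I_j'\neq I_j$ has probability at least $1/2$. At the cost of another factor two, we may therefore replace $\mathcal C_{j,s}$ by $\mathcal C_{j,s}':=\mathcal C_{j,s}\cap\{I_j\neq I_j'\}$. Since $\sum_ss^2\leq2\rho^2$, \eqref{eq:Qbound} will follow from
\begin{align}\label{eq:collision}
\E\bigg[\sum_{j\geq j_0}\1_{\mathcal C'_{j,s}}\frac{v_j(X_j^{I_j})}{H_j}\,\bigg|\,\mathcal G_{j_0}\bigg]\leq Cs,
\end{align}
where $\E$ integrates both the data and the walkers.

\emph{Step 3: the collision estimate.} Fix $s$. For $\mathbf x=(x,x')\in\R^{2d}$, define
\begin{align*}
\psi(z):=\sqrt{s^2+|z|^2}-s,\qquad H(\mathbf x):=\sqrt{1+|\mathbf x|^2},\qquad\Psi(\mathbf x):=\frac{\psi(x-x')}{H(\mathbf x)}.
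\end{align*}
Uniformly in $s$, we have $0\leq\Psi\leq\sqrt2$ and $|\nabla\Psi|\leq3/H$. Let
\begin{align*}
\mathsf B(z,\xi):=\psi(z+\xi)-\psi(z)-\nabla\psi(z)\cdot\xi\in[0,2|\xi|].
\end{align*}
The function $\psi$ is convex, and its Hessian is at least $c/s$ times the identity on $B(0,3s)$. Hence
\begin{align}\label{eq:breg}
\mathsf B(z,\xi)\geq\frac cs\big(|\xi|^2\wedge s^2\big)\qquad\text{whenever }|z|\leq2s.
\end{align}
We claim that, for all $\mathbf x$ and $\mathbf u=(u,u')$, with $z=x-x'$ and $\xi=u-u'$,
\begin{align}\label{eq:taylor}
\Big|\Psi(\mathbf x+\mathbf u)-\Psi(\mathbf x)-\nabla\Psi(\mathbf x)\cdot\mathbf u-\frac{\mathsf B(z,\xi)}{H(\mathbf x)}\Big|\leq\frac{C|\mathbf u|^2}{H(\mathbf x)^2}.
\end{align}
If $|\mathbf u|>H(\mathbf x)/2$, each term on the left is bounded by $C(1+|\mathbf u|/H(\mathbf x))$, which suffices. Otherwise, with $G:=1/H$, the expression inside the absolute value equals
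\begin{align*}
\psi(z)\big[G(\mathbf x+\mathbf u)-G(\mathbf x)-\nabla G(\mathbf x)\cdot\mathbf u\big]+\big[\psi(z+\xi)-\psi(z)\big]\big[G(\mathbf x+\mathbf u)-G(\mathbf x)\big].
\end{align*}
The claim then follows from $\psi(z)\leq\sqrt2H(\mathbf x)$, $|\nabla G|\leq H^{-2}$ and $|\nabla^2G|\leq CH^{-3}$, since $H\geq H(\mathbf x)/2$ on the segment from $\mathbf x$ to $\mathbf x+\mathbf u$.

Let $\E_j$ denote conditional expectation given $\mathcal G_j$ and the auxiliary variables of both walkers up to and including step $j$. Write $\Psi_j:=\Psi(\hat X_j,\hat X_j')$, $\zeta:=\zeta_j^{I_j}$ and $\zeta':=\zeta_j^{I_j'}$. On $\{j<\vartheta\}$, \eqref{eq:good1} and \eqref{eq:std1} give
\begin{align*}
|\E_j(\zeta,\zeta')|\leq Ch^2H_j,\qquad\E_j|(\zeta,\zeta')|^2\leq Ch^2H_j^2.
\end{align*}
Rounding to $\G$ changes $\Psi$ by at most $Ch^2$. Thus \eqref{eq:taylor} yields, on $\{j<\vartheta\}$,
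\begin{align}\label{eq:drift}
0\leq\frac{\E_j\mathsf B(Z_j,\zeta-\zeta')}{H_j}\leq\E_j[\Psi_{j+1}-\Psi_j]+Ch^2.
\end{align}

Now work on $\mathcal C'_{j,s}$, where $hH_j\leq2\bar r_j\leq2s$. Let $\Gamma,\Gamma'$ be the Gaussian approximations of $\zeta,\zeta'$ from \eqref{eq:std1}. They are conditionally independent because $I_j\neq I_j'$. Consequently $\Gamma-\Gamma'$ is conditionally a centered Gaussian vector, and $\nu:=\E_j|\Gamma-\Gamma'|^2$ satisfies
\begin{align*}
\E_j|\Gamma|^2\leq\nu\leq Ch^2H_j^2\leq Cs^2,\qquad\E_j|\Gamma-\Gamma'|^4\leq3\nu^2.
\end{align*}
The Paley--Zygmund inequality gives $\E_j[|\Gamma-\Gamma'|^2\wedge s^2]\geq c\nu$. Using the last bound in \eqref{eq:std1} twice, and then \eqref{eq:breg}, we obtain
\begin{align*}
v_j(X_j^{I_j})&\leq2\nu+Ch^4H_j^2\leq C\E_j\big[|\zeta-\zeta'|^2\wedge s^2\big]+Ch^4H_j^2\\
&\leq Cs\,\E_j\mathsf B(Z_j,\zeta-\zeta')+Csh^2H_j.
\end{align*}
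Together with \eqref{eq:drift}, this shows that
\begin{align*}
\1_{\mathcal C'_{j,s}}\frac{v_j(X_j^{I_j})}{H_j}\leq Cs\,\1_{\{j<\vartheta\}}\big(\E_j[\Psi_{j+1}-\Psi_j]+Ch^2\big).
\end{align*}
Sum over $j\geq j_0$ and condition on $\mathcal G_{j_0}$. The increments of the bounded function $\Psi$ telescope, and $Kh^2=1$. This proves \eqref{eq:collision}, and hence \eqref{eq:Qbound}.

\emph{Step 4: moments.} For an integer $p\geq1$, we have $(\sum_jQ_j)^p\leq p!\sum_{j_1\leq\dots\leq j_p}Q_{j_1}\cdots Q_{j_p}$. Since $Q_j$ is $\mathcal G_j$-measurable, successive conditioning and \eqref{eq:Qbound} give $\E(\sum_jQ_j)^p\leq p!(C\rho^2/A)^p$. With $p=q/2$, we obtain
\begin{align*}
\Big\|\Big(\sum_jQ_j\Big)^{1/2}\Big\|_q\leq C\rho\sqrt{q/A}.
\end{align*}
By \eqref{eq:good1}, $w_{j,i}\jp{X_j^i}\leq C\rho/A$. Since $K\geq\ell$, we have $qh^2\leq C$, so \eqref{eq:std3} gives $\|D_{j,i}\|_q\leq C\rho/A$. As $(nK)^{1/q}\leq e$, also $\|\max_{j,i}|D_{j,i}|\|_q\leq C\rho/A$. Inequality \eqref{eq:pinelis} completes the proof.
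\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:corr}]
At nonterminal pairs, $h\leq S_k^+(x)\leq C/h$. Define the \emph{level} of such a pair as the least integer $a\geq0$ with $S_k^+(x)\leq2^ah$. Levels are at most some $a_*\leq C\ell$, and $\rho:=2^ah$ satisfies $\rho\leq2S_k^+(x)$.

Apply Proposition~\ref{prop:fluct} to each nonterminal pair, with its own $\rho$, and to the four deterministic $C$-Lipschitz sequences $\phi$. There are at most $n^C$ choices. By Markov's inequality, a random variable exceeds $e^\lambda$ times its $L^q$ norm with probability at most $n^{-2\lambda}$. Taking $\lambda$ to be a large constant, we obtain an event $\Ev^*\subset\Ev$ of probability at least $1-1/n$ on which, for all these choices,
\begin{align}\label{eq:local}
\bigg|\hat\E_{k,x}\sum_{j=k}^{\theta_\rho-1}e_j^\phi(\hat X_j)\bigg|\leq\epsilon S_k^+(x),\qquad\epsilon:=C\ell^{-3}.
\end{align}

Work on $\Ev^*$. Since $\bar P_jS^+_{j+1}\leq S_j^+$, we have $\hat P_jS^+_{j+1}-S_j^+\leq e_j^{S^+}$. Summing along the walker and using \eqref{eq:local} gives
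\begin{align*}
\hat\E_{k,x}\big[S^+_{\theta_\rho}(\hat X_{\theta_\rho})\big]\leq(1+\epsilon)S_k^+(x).
\end{align*}
Let $M_a$ be the maximum of $|u^\phi|/S^+$ over nonterminal pairs of level at least $a$, with $M_a=0$ if there are none. If $(k,x)$ has level $a$, then at time $\theta_\rho$ the walker is at a terminal pair or at a higher level. The strong Markov property therefore gives
\begin{align*}
|u_k^\phi(x)|\leq\big(\epsilon+(1+\epsilon)M_{a+1}\big)S_k^+(x).
\end{align*}
Hence $1+M_a\leq(1+\epsilon)(1+M_{a+1})$, and $M_0\leq(1+\epsilon)^{a_*+1}-1\leq C\ell^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Work on $\Ev^*$, and let $\epsilon':=C\ell^{-2}\leq1/2$ be the factor in Lemma~\ref{lem:corr}. For each of the four sequences, put $\tilde\phi:=\phi+u^\phi$. At nonterminal pairs, $u_k^\phi=e_k^\phi+\hat P_ku^\phi_{k+1}$. Therefore
\begin{align}\label{eq:corrid}
\hat P_k\tilde\phi_{k+1}-\tilde\phi_k=\bar P_k\phi_{k+1}-\phi_k.
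\end{align}
In particular, $w:=\tilde S^+$ satisfies $\hat P_kw_{k+1}\leq w_k$ and $r/2\leq S^+/2\leq w\leq2S^+$.

\emph{Step 1: the value.} Set $U_k^\pm:=\tilde V_k^\pm\pm C_1(1+T-t_k)w_k$, where $C_1$ is a large constant. At terminal pairs, $|V_k^\pm-\hat g_k|\leq Cr_k$. This follows from \eqref{eq:good2} if $k=K$, and from linear growth if $x\notin\G_0$. Hence $U^-\leq\hat V\leq U^+$ at terminal pairs.

At a nonterminal pair, $V_k^+\geq g_k$ and \eqref{eq:good2} give $U_k^+\geq\hat g_k$. By \eqref{eq:corrid} and $\bar P_k\leq P_k^+$,
\begin{align*}
\delta_k\hat f_k+\hat P_kU_{k+1}^+-U_k^+\leq\big(\delta_kf_k+P_k^+V_{k+1}^+-V_k^+\big)+\delta_k(Cr_k-C_1w_k)\leq0.
\end{align*}
For the lower bound there are two cases. If $V_k^-=g_k$, then $U_k^-\leq\hat g_k$. Otherwise $V_k^-=\delta_kf_k+P_k^-V_{k+1}^-$, and the same calculation with reversed signs gives $U_k^-\leq\delta_k\hat f_k+\hat P_kU_{k+1}^-$. Backward induction yields $U^-\leq\hat V\leq U^+$ everywhere. By Lemma~\ref{lem:shake} and \eqref{eq:good2},
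\begin{align}\label{eq:gapR}
|\hat\Delta_k-\Delta_k|+|\hat\Delta_k-\Delta(t_k,\cdot)|\leq CR_k\qquad\text{on }\G.
\end{align}

\emph{Step 2: the width of the band.} Since $2w\geq\hat r$ and $\hat P_kw_{k+1}\leq w_k$, we have $\hat S\leq2w\leq CR$.

For the reverse bound, let $U:=\tilde S^--2\epsilon'w$, so that $U\leq S^-$. At terminal pairs, and wherever $S_k^-=r_k$, we have $U_k\leq C\hat r_k$. At all other pairs, $S_k^-\leq\bar P_kS_{k+1}^-$, so \eqref{eq:corrid} gives $U_k\leq\hat P_kU_{k+1}$. Backward induction shows that $U\leq C\hat S$. On the other hand, $S^+\leq C\ell S^-$ by Lemma~\ref{lem:shake}. Hence $U\geq S^--5\epsilon'S^+\geq S^-/2$ for large $n$. We conclude that
\begin{align}\label{eq:width}
c\ell^{-1}R_k\leq\hat S_k\leq CR_k\qquad\text{on }\G.
\end{align}

Finally, $R_k$, $\Delta_k$ and $\Delta(t_k,\cdot)$ are $C$-Lipschitz, while $|x-[x]|\leq Ch/A$ and $R_k\geq h$. Thus \eqref{eq:gapR} and \eqref{eq:width} remain valid, with new constants, when the estimated functions are evaluated at $[x]$ and the deterministic ones at $x$. For large $n$ we have $CR_k(x)\leq c\ell R_k(x)\leq\ell^2\hat S_k([x])$, which proves the theorem.
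\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Fix data in $\Ev^*$, and take expectations over the new trajectory only. Let $\kappa^*:=\min\{k;\ \Delta_k(X_{t_k})=0\}$. By Theorem~\ref{thm:gap}, the stopping criterion holds at $\kappa^*$, so $\hat\kappa\leq\kappa^*$. The process $\sum_{j<k}\delta_jf_j(X_{t_j})+V_k(X_{t_k})$ is a martingale up to $\kappa^*$. Optional sampling gives
\begin{align*}
\E[V_0(\eta)]-\E\Big[\sum_{j<\hat\kappa}\delta_jf_j(X_{t_j})+g_{\hat\kappa}(X_{\hat\tau})\Big]=\E[-\Delta_{\hat\kappa}(X_{\hat\tau})].
\end{align*}
By the stopping criterion and Theorem~\ref{thm:gap},
\begin{align*}
-\Delta_{\hat\kappa}(X_{\hat\tau})\leq2\ell^2\hat S_{\hat\kappa}([X_{\hat\tau}])\leq C\ell^2R_{\hat\kappa}(X_{\hat\tau}).
\end{align*}
The Markov property gives $\E[R_{\hat\kappa}(X_{\hat\tau})]\leq\E[\max_kr_k(X_{t_k})]$. Returning to continuous time costs $Ch$, by Lemma~\ref{lem:shake} and \eqref{eq:riemann}.

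Data outside $\Ev^*$ contribute at most $2n^{-1}\E[\sup_t|\Phi_t|]\leq C/n$ to the regret. Since $r_k\geq h\geq1/n$, the first assertion follows. The second follows from Corollary~\ref{cor:radius} and $A^{1/(d_0+1)}\leq\ell^4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lown}]
We use Assouad's method. Let $M:=\lceil n^{1/(d+1)}\rceil$, and let $U$ be uniform on $[0,d^{-1/2}]^{d-1}$. Divide this cube into $M^{d-1}$ equal open cubes $E_j$, and let $\chi(u)$ be the distance from $u$ to the complement of their union. If $d=1$, use a single cell and $\chi:=1/M$. In both cases, $\chi\leq1/M$ and $\E\chi(U)\geq c/M$.

For signs $\omega=(\omega_j)$, let $\beta_\omega:=\omega_j\chi$ on $E_j$ and $\beta_\omega:=0$ elsewhere. This function is $1$-Lipschitz. Consider the model
\begin{align*}
X_t=(U,Y_t),\qquad\d Y_t=\tfrac12\beta_\omega(U)\d t+\tfrac12\d W_t^1,\qquad Y_0=0,\qquad f=0,\quad g(t,x)=x_d,
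\end{align*}
which belongs to $\mathfrak M$. Optional sampling gives $\E[\Phi_\tau]=\frac12\E[\beta_\omega(U)\tau]$. The regret of a learning rule is therefore
\begin{align*}
\frac12\,\E\Big[\chi(U)\big((T-\hat\tau)\1_{\{\beta_\omega(U)>0\}}+\hat\tau\1_{\{\beta_\omega(U)<0\}}\big)\Big].
\end{align*}

Condition on $U=u\in E_j$ for the new trajectory, and fix all signs except $\omega_j$. Let $\Pb_\pm$ be the joint laws of the training paths, the new path and the seed when $\omega_j=\pm1$. By Girsanov's theorem, their relative entropy satisfies
\begin{align*}
\mathrm{KL}(\Pb_+,\Pb_-)\leq2TM^{-2}\big(nM^{-(d-1)}+1\big)\leq4T.
\end{align*}
The Bretagnolle--Huber inequality states that $\int\d\Pb_+\wedge\d\Pb_-\geq\frac12e^{-\mathrm{KL}(\Pb_+,\Pb_-)}$ (see \cite[Lemma 2.6]{Tsy}). Hence $\E_+[T-\hat\tau]+\E_-[\hat\tau]\geq\frac T2e^{-4T}$. Averaged over uniform signs, the regret is thus at least $\frac T8e^{-4T}\E\chi(U)\geq cn^{-1/(d+1)}$.
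\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lowK}]
Let $t_*:=T-T/K\geq T/2$ and $s:=\sqrt{T/(2K)}$. For a standard normal $Z$, put $a_1:=\E|Z|$ and $a_2:=\E(a_1-|Z|)^+<a_1$. Take $\eta=0$, $b=0$, $f=0$ and
\begin{align*}
g(t,x):=c_1\Big(|x_1|-|x_2|-\frac{s(a_1+a_2)}2\cdot\frac{t\wedge t_*}{t_*}\Big),
\end{align*}
where $c_1=c_1(T)>0$ is small enough for (A2).

We compare two models, in both of which $\sigma=0$ before $t_*$. In Model I, $W^1$ drives the first coordinate, with unit volatility, during the first half of $[t_*,T]$. It drives the second coordinate during the second half. In Model II the order is reversed. The data have the same law in both models, and the new path vanishes on $[0,t_*]$. Hence $\pi:=\Pb(\hat\tau\geq t_*)$ is the same in both.

Consider the optimal expected value of $|x_1|-|x_2|$ from time $t_*$ on. In Model I it equals $sa_1$: stopping at the midpoint attains this value, and the submartingale $|x_1|$ shows that it cannot be exceeded. In Model II it is at most $sa_2$. Indeed, stopping by the midpoint gives a nonpositive amount, while continuing past it gives a conditional expectation of at most $sa_1-|x_2|$, where $x_2$ is distributed as $sZ$.

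Put $\gamma:=c_1s(a_1-a_2)/2$. Stopping before $t_*$ yields a nonpositive reward. Thus $V\geq\gamma$ and $\E[\Phi_{\hat\tau}]\leq\pi\gamma$ in Model I, whereas $V\geq0$ and $\E[\Phi_{\hat\tau}]\leq-\pi\gamma$ in Model II. One of the two regrets is at least $\gamma/2\geq cK^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds are Propositions~\ref{prop:lown} and~\ref{prop:lowK}. Every regret is at most $C$, so for the upper bound we may assume that $\varepsilon$ is small. Keep $n':=\lfloor\varepsilon^{-(d+1)}\rfloor\leq n$ trajectories. With $K':=\lfloor\varepsilon^{-2}\rfloor\leq K$, keep the dates $\lfloor jK/K'\rfloor T/K$ for $0\leq j\leq K'$. Their spacing is at most $2T/K'$. Moreover, $n'$ is large and $\log n'\leq K'\leq n'$. Theorem~\ref{thm:upper}, with $d_0=d$ and $L_0=3^d$, bounds the regret by $C\varepsilon\log^6(2/\varepsilon)$.
\end{proof}

\end{document}
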